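# Minimax unbiased estimation of the normal covariance matrix with monotone missing data under Stein's loss

Claude

*Autonomous unpublished manuscript*

*With monotone missing data a normal covariance matrix has many unbiased estimators, and we ask which is best. For every k-step scheme with more complete observations than variables, we find an estimator that is minimax among all unbiased estimators under Stein's loss. It is positive definite and explicit up to k constants. For two steps it is built from a weighted harmonic mean of the pooled and the complete-case covariance matrices, and it dominates the bias-corrected maximum likelihood estimator. We also determine when a nonnegative definite unbiased estimator can retain the pooled matrix, and we obtain the high-dimensional limit of the two-step minimax risk in closed form. Suppose that there are γ > 1 complete observations and δ > γ observations in all per variable, and that a vanishing fraction of the variables is subject to missingness. Then the limit equals that for fully observed data if and only if γ ≥ 2 − 1/δ.*

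**Key Words** Monotone missing data; Unbiased estimation; Minimax estimation; Stein's loss; High-dimensional estimation.

**Mathematics Subject Classification** 62H12; 62C20.

## 1 Introduction

Many procedures for high-dimensional data start from an unbiased estimator of the covariance matrix $\Sigma$. For a complete normal sample the Lehmann–Scheffé theorem dictates the choice. When values are missing, the sufficient statistic is no longer complete and that theorem does not apply.

For monotone missing data, the maximum likelihood estimator (MLE) was studied by Anderson (1957), Anderson and Olkin (1985) and Kanda and Fujikoshi (1998). Hyodo, Shutoh, Seo and Pavlenko (2013) base their shrinkage estimators for the 2-step scheme on two unbiased estimators. The first, $\hat\Sigma_1$, corrects the bias of the MLE; see also Tsukada (2014). The second, $\hat\Sigma_2$, estimates each entry from the units on which it is available. Hyodo et al. observe that $\hat\Sigma_1$ is accurate in large samples but can be worse than discarding the incomplete units in high dimensions. Moreover, neither estimator need be positive definite. This raises the question of which unbiased estimator is the best one.

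Without the requirement of unbiasedness, best equivariant and minimax estimators for monotone samples have been derived from the triangular group, following James and Stein (1961); see Sharma and Krishnamoorthy (1985), Konno (1995) and Sun and Sun (2007). For general patterns, Lounici (2014) and Cai and Zhang (2016) give rates of convergence under structural assumptions. We are not aware of an exact minimax result over the class of all unbiased estimators.

In this paper, we give such a result under Stein's loss, for any monotone scheme with more complete observations than variables. We attach Lagrange multipliers to the unbiasedness constraint and apply the Hunt–Stein argument (Kiefer, 1957). Both devices are classical, as is the expression of a best equivariant rule through a conditional mean of the precision matrix. The new steps are a choice of multipliers under which the rule collapses to $k$ terms, and a proof that multipliers giving exact unbiasedness exist and are nonnegative. For two steps the answer is a matrix harmonic mean. Such means of independent sample covariance matrices were studied, for a different purpose, by Lodhia, Levin and Levina (2022).

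Section 2 introduces the scheme and a family of auxiliary estimators. Section 3 presents the minimax estimator, its 2-step form and its high-dimensional risk. Section 4 evaluates the limiting risks, and Section 5 concludes. All proofs are in the Appendix.

## 2 Auxiliary estimators under the k-step monotone missing data

Let $\mathbf x_1,\mathbf x_2,\dots$ be independent $N_p(\boldsymbol\mu,\Sigma)$ vectors, with $\boldsymbol\mu$ and $\Sigma>0$ unknown. The variables form $k\ge2$ consecutive blocks of sizes $p_1,\dots,p_k$. Put $q_j=p_1+\dots+p_j$ and $q_0=0$. Block $j$ is recorded for the first $\nu_j+1$ units. We consider the condition

$$\text{C0}:\quad \nu_1>\nu_2>\dots>\nu_k\ge p .$$

Its last inequality is the condition for the MLE to exist.

Let $V_j$ be the centered matrix of sums of squares and products of the first $q_j$ variables over the first $\nu_j+1$ units. Let $V_{j,i}$ be its leading $i\times i$ submatrix. We write $[M]$ for the $p\times p$ matrix with $M$ in the upper left corner and zeros elsewhere, and set $[V_{j,0}^{-1}]=0$. The complete-case estimator is $S=V_k/\nu_k$.

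An estimator $T$ is a measurable function of the data with values in the symmetric matrices. Stein's loss is

$$\mathcal L(T,\Sigma)=\operatorname{tr}\Sigma^{-1}T-\log|\Sigma^{-1}T|-p,$$

with the value $+\infty$ if $T$ is not positive definite. Its expectation is the risk $R(T;\boldsymbol\mu,\Sigma)$, which for unbiased $T$ equals $-\mathrm E\log|\Sigma^{-1}T|$. We write $\mathrm E_0$ for expectation under $\boldsymbol\mu=0$, $\Sigma=I$.

Let $\mathcal A$ be the group of maps $\mathbf x\mapsto A\mathbf x+\mathbf b$ with $A$ lower triangular with positive diagonal. We call $T$ *equivariant* if these maps change $T$ into $ATA'$. An equivariant estimator has constant risk.

Define

$$G_j=(\nu_j-q_{j-1})[V_j^{-1}]-(\nu_j-q_j)[V_{j,q_{j-1}}^{-1}],\qquad j=1,\dots,k. \tag{2.1}$$

For $\lambda$ in $\mathcal C=\{\lambda:\lambda_1,\dots,\lambda_{k-1}\ge0,\ \lambda_k>0\}$, put

$$H_\lambda=\sum_{j=1}^k\lambda_jG_j,\qquad T_\lambda=H_\lambda^{-1},\qquad \psi(\lambda)=\mathrm E_0\log|H_\lambda|+p-\sum_{j=1}^kp_j\lambda_j .$$

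The function $\psi$ depends only on the block sizes and sample sizes. The first lemma shows that its gradient measures the bias of $T_\lambda$.

**Lemma 2.1.** *Under C0, for $\lambda\in\mathcal C$ the estimator $T_\lambda$ is equivariant and almost surely positive definite. There are numbers $t_j=t_j(\lambda)$ such that*

$$\mathrm E_0T_\lambda=\operatorname{diag}(t_1I_{p_1},\dots,t_kI_{p_k}),\qquad \partial\psi/\partial\lambda_j=p_j(t_j-1).$$

**Proof :** See Appendix (A.2).

**Lemma 2.2.** *Under C0, $\psi$ is strictly concave and has a unique maximizer $\lambda^*$ in $\mathcal C$. This point satisfies $t_1=\dots=t_k=1$ and $\sum_jp_j\lambda_j^*=p$. If $\nu_k>p$, all $\lambda_j^*$ are positive. If $\nu_k=p$, then $\lambda^*=(0,\dots,0,p/p_k)$.*

**Proof :** See Appendix (A.3).

## 3 The minimax unbiased estimator

### 3.1 The suggested estimator for k steps

We propose

$$T^*=\Big(\sum_{j=1}^k\lambda_j^*G_j\Big)^{-1}.$$

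**Proposition 3.1.** *Under C0, $T^*$ is unbiased and almost surely positive definite, and it has constant risk $R^*=\psi(\lambda^*)$. Moreover:*

(i) *Every unbiased estimator $T$ satisfies $\sup_{\boldsymbol\mu,\Sigma}R(T;\boldsymbol\mu,\Sigma)\ge R^*$.*

(ii) *Every equivariant unbiased estimator $T$ has risk $R^*+\mathrm E_0\mathcal L(T,T^*)$. Hence $T^*$ has strictly smaller risk at every $(\boldsymbol\mu,\Sigma)$, unless $T=T^*$ almost surely.*

(iii) *If $\nu_k>p$, then $T^*$ has strictly smaller risk than $S$ at every $(\boldsymbol\mu,\Sigma)$. If $\nu_k=p$, then $T^*=S$.*

**Proof :** See Appendix (A.4).

By (iii), when there are exactly $p+1$ complete units, no number of incomplete units lowers the minimax risk of unbiased estimation.

### 3.2 The suggested estimator for two steps

Let $k=2$, with $N_1$ complete and $N_2\ge1$ incomplete units. Following Hyodo et al. (2013), put $N=N_1+N_2$, $n=N-1=\nu_1$ and $n_1=N_1-1=\nu_2$. Write

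$$W=V_1,\qquad V_2=\begin{pmatrix}W_{11}&W_{12}\\W_{21}&W_{22}\end{pmatrix},\qquad \hat B=W_{21}W_{11}^{-1},\qquad W_{22\cdot1}=W_{22}-\hat BW_{12}.$$

Thus $W/n$ is the pooled estimator of $\Sigma_{11}$, and $W_{11}/n_1$ is the complete-case estimator. Define

$$\mathcal T(A,D)=\begin{pmatrix}A&A\hat B'\\ \hat BA&\hat BA\hat B'+D\end{pmatrix}.$$

For $n_1>p_1+1$, the bias-corrected MLE is $\hat\Sigma_1=\mathcal T(W/n,\,b_1W_{22\cdot1})$, where

$$b_1=\frac{1-\tau}{n_1-p_1},\qquad \tau=\frac1n\mathrm E_0\operatorname{tr}WW_{11}^{-1}=\frac{p_1(n-p_1-1)}{n(n_1-p_1-1)} .$$

The estimator $\hat\Sigma_2$ is $S$ with its $(1,1)$ block replaced by $W/n$. Let $\theta_1,\dots,\theta_{p_1}\in(0,1]$ be the eigenvalues of $W^{-1}W_{11}$.

**Proposition 3.2.** *Let $k=2$ and $n_1\ge p$. Then*

$$T^*=\mathcal T\left(\Big\{\frac{un}{p_1}W^{-1}+(p-u)W_{11}^{-1}\Big\}^{-1},\ \frac{p_2\,W_{22\cdot1}}{(p-u)(n_1-p_1)}\right), \tag{3.1}$$

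*where $u$ is the unique root in $[0,p)$ of*

$$\mathrm E_0\sum_{i=1}^{p_1}\frac{n\theta_i}{un\theta_i+p_1(p-u)}=1, \tag{3.2}$$

*and $u<p_1$. At every $(\boldsymbol\mu,\Sigma)$, $T^*$ has strictly smaller risk than $\hat\Sigma_2$, and than $\hat\Sigma_1$ whenever the latter is defined.*

**Proof :** See Appendix (A.5).

Although $W/n$ is the best unbiased estimator of $\Sigma_{11}$ from the first block, (3.1) does not use it as its $(1,1)$ block. The next result explains why. It involves no loss function and allows $p>n$.

**Proposition 3.3.** *Let $k=2$ and $n_1>p_1+1$, with $p_2\ge1$ arbitrary. If $T$ is unbiased and nonnegative definite, and $T_{11}$ is a function of the first block of variables, then*

$$\mathrm E_0\operatorname{tr}T_{11}W_{11}^{-1}\le1. \tag{3.3}$$

*A nonnegative definite unbiased estimator with $T_{11}=W/n$ exists if and only if $b_1\ge0$, that is,*

$$n_1\ge2p_1+1-p_1(p_1+1)/n. \tag{3.4}$$

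**Proof :** See Appendix (A.6).

Thus, when $\hat\Sigma_1$ is indefinite, no change to its other blocks can make it nonnegative definite and keep it unbiased. To satisfy (3.3), $T_{11}$ has to be small in the directions where $W_{11}$ is small, as the harmonic mean is.

### 3.3 The risk in high dimensions

For $k=2$ we consider the condition

$$\text{C1}:\quad p\to\infty,\quad \frac{p_1}{p}\to\kappa\in(0,1],\quad \frac{n_1}{p}\to\gamma,\quad \frac np\to\delta,\qquad 1<\gamma<\delta<\infty .$$

Let $r(x)=1+(x-1)\log(1-1/x)$. By the Bartlett decomposition, $r(x)$ is the limiting risk per variable of the sample covariance matrix with $x$ complete observations per variable. Also put

$$\Phi(z)=\delta\log\Big(1-\frac z\delta\Big)-\kappa\log\Big(1-\frac z\kappa\Big)-\gamma\log\Big(1-\frac z\gamma\Big).$$

**Proposition 3.4.** *Under C1, $u/p$ converges to the smaller root $v_*$ of*

$$Q(v)=(\delta-\kappa)v^2-(\delta\gamma-\kappa)v+\delta\kappa(\gamma-1),$$

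*and $R^*/p$ converges to the following limit $\rho$.*

(i) *If $\kappa<1$, then*

$$\rho=r(\gamma)+\log\frac{1-v_*}{\gamma}+(1-\kappa)\log\frac{\gamma-\kappa}{1-\kappa}+\Phi(v_*).$$

(ii) *If $\kappa=1$ and $\gamma\ge2-1/\delta$, then $\rho=r(\delta)$.*

(iii) *If $\kappa=1$ and $\gamma<2-1/\delta$, then*

$$\rho=1+(\gamma-1)\log(\gamma-1)+(\delta-\gamma)\log\frac{\delta-\gamma}{\delta-1}>r(\delta).$$

**Proof :** See Appendix (A.7).

Parts (ii) and (iii) describe a phase transition, located at the limit of the boundary (3.4). They apply even when only one variable has missing values. Letting $\delta\to\infty$ in the formulas gives

$$\rho\to\begin{cases}2-\gamma+(\gamma-1)\log(\gamma-1),&1<\gamma<2,\\ 0,&\gamma\ge2.\end{cases}$$

So the minimax unbiased risk per variable can be driven to zero by adding incomplete units only if there are at least two complete units per variable.

The transition is caused by unbiasedness. The MLE is $\mathcal T(W/N,W_{22\cdot1}/N_1)$, and its risk exceeds that of its $(1,1)$ block by

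$$p_2\Big(\frac{n\tau}{N}+\frac{n_1-p_1}{N_1}-1\Big)-\mathrm E_0\log|W_{22\cdot1}/N_1|=O(p_2).$$

For $\kappa=1$ its risk per variable therefore tends to $r(\delta)$ for every $\gamma>1$.

## 4 Numerical results

We evaluate the limiting risks for $N_1=N_2$, that is, $\delta=2\gamma$. The limit for $S$ is $r(\gamma)$, and that for $T^*$ is $\rho$. Put $\bar\tau=\kappa(\delta-\kappa)/\{\delta(\gamma-\kappa)\}$. Since $|\mathcal T(A,D)|=|A||D|$, the limit for $\hat\Sigma_1$ is

$$\kappa\,r\Big(\frac\delta\kappa\Big)+(1-\kappa)\Big\{r\Big(\frac{\gamma-\kappa}{1-\kappa}\Big)-\log(1-\bar\tau)\Big\}$$

when $\bar\tau<1$, and it is infinite when $\bar\tau>1$.

Table 4.1: Limiting risk per variable when $\delta=2\gamma$

| $\gamma$ | $\kappa$ | $S$ | $\hat\Sigma_1$ | $T^*$ |
|---|---|---|---|---|
| 1.5 | 0.5 | 0.451 | 0.467 | 0.441 |
| 1.5 | 0.7 | 0.451 | 0.487 | 0.421 |
| 1.5 | 0.9 | 0.451 | ∞ | 0.356 |
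| 2 | 0.5 | 0.307 | 0.300 | 0.293 |
| 2 | 0.7 | 0.307 | 0.279 | 0.268 |
| 2 | 0.9 | 0.307 | 0.215 | 0.208 |

For $\gamma=1.5$ the bias-corrected MLE is worse than discarding the incomplete units, and it deteriorates as these units record more variables. The risk of $T^*$ decreases instead.

## 5 Conclusion

We found a minimax unbiased estimator under Stein's loss for every monotone scheme with more complete units than variables. For two steps we obtained its limiting risk and the exact range in which pooling is compatible with unbiasedness and nonnegative definiteness. The optimality holds within the unbiased class and for Stein's loss. We make no claim of admissibility, or of dominance under the Frobenius loss. The limiting risk for $k\ge3$ remains to be determined.

## Appendix

### A.1 Preliminary results

In this subsection the $\nu_j$ need only satisfy $\nu_1\ge\dots\ge\nu_k\ge p$.

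Let $\mathbf y_l=\{l/(l+1)\}^{1/2}(\mathbf x_{l+1}-\bar{\mathbf x}_l)$, where $\bar{\mathbf x}_l$ is the mean of the first $l$ units. These vectors are independent $N_p(0,\Sigma)$. The first $q_j$ coordinates of $\mathbf y_l$ are observed for $l\le\nu_j$, and $V_j$ is the sum of their outer products. The data are equivalent to $(\mathbf x_1,y)$, where $y$ denotes the observed part of the $\mathbf y_l$.

For $i$ in block $j$, let $Y_i\in\mathbb R^{\nu_j}$ collect the observed $i$-th coordinates. Define recursively unit vectors $a_i\in\mathbb R^{\nu_j}$ and a lower triangular matrix $g$ with positive diagonal by

$$Y_i=\sum_{l<i}g_{il}\tilde a_l+g_{ii}a_i,\qquad a_i\perp\tilde a_1,\dots,\tilde a_{i-1},$$

where $\tilde a_l$ consists of the first $\nu_j$ entries of $a_l$. This is possible, and unique, almost surely. The array $a=(a_i)$ has the same shape as $y$, is invariant under $\mathcal A$, and satisfies $y=ga$. Put

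$$\Gamma_i=(\nu_j-i+1)[V_{j,i}^{-1}]-(\nu_j-i)[V_{j,i-1}^{-1}],\qquad w_i=\frac{(\nu_j-q_{j-1})(\nu_j-q_j)}{(\nu_j-i+1)(\nu_j-i)} .$$

If $\nu_k=p$, we read $w_p=p_k$. Telescoping gives

$$\sum_{i\in\text{block }j}w_i\Gamma_i=G_j,\qquad\sum_{i\in\text{block }j}w_i=p_j. \tag{A.1}$$

Since $[V_{j,i-1}^{-1}]\le[V_{j,i}^{-1}]\le V_k^{-1}$, we also have

$$[V_{j,i}^{-1}]\le\Gamma_i\le\nu_1V_k^{-1},\qquad p_j[V_j^{-1}]\le G_j\le\nu_1V_k^{-1}. \tag{A.2}$$

For $A$ lower triangular, $\Gamma_i(Ay)=A'^{-1}\Gamma_i(y)A^{-1}$. The same rule holds for $G_j$ whenever $A$ is nonsingular and block lower triangular.

**Lemma A.1.** *Let $e_i$ be the $i$-th coordinate vector. Then $\mathrm E_0[g'e_ie_i'g\mid a]=\Gamma_i(a)$. If $T$ is equivariant and nonnegative definite, then $\mathrm E_0T_{ii}=\mathrm E_0\operatorname{tr}T\Gamma_i$.*

**Proof.** Condition on $Y_1,\dots,Y_{i-1}$. By normal regression theory, the following are independent:

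- $(g_{i1},\dots,g_{i,i-1})$, which is $N(0,V_{j,i-1}(a)^{-1})$;
- $g_{ii}^2$, which is $\chi^2_{\nu_j-i+1}$;
- $a_i$, which is uniform on the unit sphere orthogonal to $\tilde a_1,\dots,\tilde a_{i-1}$.

These laws depend on the conditioning variables only through $a_1,\dots,a_{i-1}$. Multiplying them over $i$ shows that the rows of $g$ keep the same laws given the whole of $a$. Hence

$$\mathrm E_0[g'e_ie_i'g\mid a]=[V_{j,i-1}(a)^{-1}]+(\nu_j-i+1)e_ie_i'.$$

This equals $\Gamma_i(a)$, because $V_{j,i}(a)=\operatorname{diag}(V_{j,i-1}(a),1)$.

An equivariant $T$ is a function of $y$ with $T(y)=gT(a)g'$. Therefore $\mathrm E_0[T_{ii}\mid a]=\operatorname{tr}T(a)\Gamma_i(a)=\operatorname{tr}T(y)\Gamma_i(y)$. $\square$

**Lemma A.2.** *Let $\Lambda$ be diagonal with $\Lambda_{ii}\ge0$ and $\Lambda_{pp}>0$, and put $H=\sum_i\Lambda_{ii}\Gamma_i$. Every unbiased $T$ satisfies*

$$\sup_{\boldsymbol\mu,\Sigma}R(T;\boldsymbol\mu,\Sigma)\ge\mathrm E_0\log|H|+p-\operatorname{tr}\Lambda .$$

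**Proof.** By (A.2), $\log|H|$ is integrable and increasing in $\Lambda$. So it suffices to treat $\Lambda>0$, and then to apply the result to $\Lambda+\varepsilon I$. We may assume that $T$ has finite risk. Put

$$\ell(M)=\operatorname{tr}\Lambda M-\log|\Lambda M|-p\ge0 .$$

Identify $(\boldsymbol\mu,\Sigma)$ with $\mathbf h=(h,\boldsymbol\mu)\in\mathcal A$, where $\Sigma=hh'$. Unbiasedness gives

$$\mathrm E\,\ell(h^{-1}Th'^{-1})=R(T;\boldsymbol\mu,\Sigma)+\operatorname{tr}\Lambda-p-\log|\Lambda|. \tag{A.3}$$

Let $\bar R$ be the supremum of the left side. We bound it by the Hunt–Stein argument.

Write the data as $\mathbf g\cdot(0,a)$ with $\mathbf g=(g,\mathbf x_1)\in\mathcal A$. For $\mathbf f\in\mathcal A$ with linear part $f$, put $\tilde T(\mathbf f,a)=f^{-1}T(\mathbf f\cdot(0,a))f'^{-1}$. The left side of (A.3) is then $\mathrm E_0\ell(g\tilde T(\mathbf{hg},a)g')$.

Let $m$ be right Haar measure on $\mathcal A$. The group is solvable, hence amenable. So for each compact $C\subset\mathcal A$ and $\varepsilon>0$ there is a compact $B$ with $m(B)>0$ and $m(BC^{-1})\le(1+\varepsilon)m(B)$ (Emerson and Greenleaf, 1967). Integrate over $\mathbf h\in BC^{-1}$, keep only $\mathbf g\in C$ and $\mathbf h\in B\mathbf g^{-1}$, and substitute $\mathbf f=\mathbf{hg}$. This gives

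$$(1+\varepsilon)m(B)\bar R\ge\int_B\mathrm E_0\big[1_C(\mathbf g)\,\ell(g\tilde T(\mathbf f,a)g')\big]\,m(d\mathbf f)\ge m(B)\,\mathrm E_0\,\xi_C(a),$$

where $\xi_C(a)=\inf_{M>0}\mathrm E_0[1_C(\mathbf g)\ell(gMg')\mid a]\ge0$. Minimizing over $M$,

$$\xi_C(a)=\mathrm P_0(\mathbf g\in C\mid a)\Big\{\log\big|\mathrm E_0[g'\Lambda g\mid a,\mathbf g\in C]\big|-\mathrm E_0\big[\log|g'\Lambda g|\,\big|\,a,\mathbf g\in C\big]\Big\}.$$

Let $\varepsilon\to0$, and let $C$ increase to $\mathcal A$. Lemma A.1 and Fatou's lemma give

$$\bar R\ge\mathrm E_0\{\log|H(a)|-\log|g'\Lambda g|\}=\mathrm E_0\log|H(y)|-\log|\Lambda| .$$

Together with (A.3) this proves the lemma. $\square$

### A.2 Proof of Lemma 2.1

By (A.2),

$$\lambda_kp_kV_k^{-1}\le H_\lambda\le\nu_1\Big(\sum_j\lambda_j\Big)V_k^{-1}. \tag{A.4}$$

Thus $T_\lambda$ is positive definite and integrable, and $\psi$ is finite. The transformation rule for $G_j$ makes $T_\lambda$ equivariant, also under block diagonal orthogonal matrices. So $\mathrm E_0T_\lambda$ commutes with all such matrices and has the stated form.

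Lemma A.1 and (A.1) give

$$\mathrm E_0\operatorname{tr}T_\lambda G_j=p_jt_j. \tag{A.5}$$

By (A.2) and (A.4), $\operatorname{tr}T_\lambda G_j$ is bounded, locally uniformly in $\lambda$. We may therefore differentiate $\psi$ under the expectation, and (A.5) gives the derivative. $\square$

### A.3 Proof of Lemma 2.2

The matrices $G_j$ are linearly independent, since $G_j$ is positive definite on the first $q_j$ coordinates and zero elsewhere. Hence $\psi$ is strictly concave. Only $G_k$ contributes to the last diagonal block of $H_\lambda$. So Fischer's inequality and (A.2) give

$$\psi(\lambda)\le p_k\log\lambda_k+q_{k-1}\log\sum_j\lambda_j-\sum_jp_j\lambda_j+\text{const}.$$

There is thus a unique maximizer $\lambda^*\in\mathcal C$. At this point $t_j\le1$, with equality when $\lambda_j^*>0$. Also, (A.5) gives, for every $\lambda$,

$$\sum_j\lambda_jp_jt_j=\mathrm E_0\operatorname{tr}T_\lambda H_\lambda=p. \tag{A.6}$$

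If $\nu_k=p$, then $G_k=p_kV_k^{-1}$. The point $(0,\dots,0,p/p_k)$ gives $T_\lambda=S$, so all $t_j=1$ and it is the maximizer.

Now let $\nu_k>p$. It suffices to show that

$$\lambda_j=0\ \text{ and }\ \lambda_{j+1}>0\quad\text{imply}\quad t_j>t_{j+1}. \tag{A.7}$$

Indeed, if some $\lambda_j^*$ vanished, the largest such $j$ would satisfy $1\ge t_j>t_{j+1}=1$. We prove (A.7) in three steps, writing $\nu=\nu_{j+1}$ and working under $\boldsymbol\mu=0$, $\Sigma=I$.

*Step 1: a formula for $t_j-t_{j+1}$.* As $\lambda_j=0$, the estimator $T_\lambda$ does not use block $j$ of $\mathbf y_l$ for $l>\nu$. We may therefore apply Lemma A.1 and (A.1) to the scheme in which $\nu_j$ is replaced by $\nu$. This gives $p_jt_j=\mathrm E_0\operatorname{tr}T_\lambda G_j^\circ$, where

$$G_j^\circ=(\nu-q_{j-1})[V_{j+1,q_j}^{-1}]-(\nu-q_j)[V_{j+1,q_{j-1}}^{-1}].$$

Let $V_{j+1}=F_0F_0'$ be the Cholesky decomposition. Put $F=\operatorname{diag}(F_0,I)$ and $K=F'H_\lambda F$. Since $F'[V_{j+1,i}^{-1}]F=[I_i]$,

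$$F'G_j^\circ F=\big[\operatorname{diag}\big(p_jI_{q_{j-1}},(\nu-q_{j-1})I_{p_j}\big)\big],\qquad F'G_{j+1}F=\big[\operatorname{diag}\big(p_{j+1}I_{q_j},(\nu-q_j)I_{p_{j+1}}\big)\big].$$

Using (A.5) for $t_{j+1}$, we obtain

$$t_j-t_{j+1}=(\nu-q_j)\Big\{\frac1{p_j}\sum_{\alpha\in\text{block }j}\mathrm E_0(K^{-1})_{\alpha\alpha}-\frac1{p_{j+1}}\sum_{\beta\in\text{block }j+1}\mathrm E_0(K^{-1})_{\beta\beta}\Big\}. \tag{A.8}$$

These expectations are finite by (A.4).

*Step 2: a symmetry.* Fix $\alpha$ in block $j$ and $\beta$ in block $j+1$, and let $\Pi$ be the permutation matrix exchanging them. Write $K=D+Z_-+Z_+$, where

$$D=\lambda_{j+1}F'G_{j+1}F,\qquad Z_-=\sum_{l<j}\lambda_lF'G_lF,\qquad Z_+=\sum_{l>j+1}\lambda_lF'G_lF .$$

The matrix $D$ is nonrandom and diagonal, with $d=D_{\beta\beta}-D_{\alpha\alpha}=\lambda_{j+1}(\nu-q_{j+1})>0$.

The first $q_{j+1}$ coordinates of $\mathbf y_1,\dots,\mathbf y_\nu$ form a matrix $F_0O$. Here $O$ has orthonormal rows, is uniformly distributed, and is independent of $F_0$ and of the rest of $y$. The matrix $Z_-$ does not depend on $O$. It vanishes outside the first $q_{j-1}$ rows and columns, so $\Pi Z_-\Pi=Z_-$.

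For $l>j+1$ we have $F'G_l(y)F=G_l(F^{-1}y)$. Exchanging rows $\alpha$ and $\beta$ of $O$ therefore changes $Z_+$ into $\Pi Z_+\Pi$. Hence $Z=Z_-+Z_+$ has the same law as $\Pi Z\Pi$.

*Step 3: concavity.* By Step 2, $Z+\Pi D\Pi$ has the law of $\Pi K\Pi$. So it is positive definite, and its log-determinant has the same finite mean as $\log|K|$. Strict concavity of the log-determinant gives

$$\log|Z+\Pi D\Pi|<\log|K|+d\{(K^{-1})_{\alpha\alpha}-(K^{-1})_{\beta\beta}\}.$$

Taking expectations yields $\mathrm E_0(K^{-1})_{\alpha\alpha}>\mathrm E_0(K^{-1})_{\beta\beta}$. Now (A.8) proves (A.7).

Thus all $t_j(\lambda^*)=1$, and (A.6) gives $\sum_jp_j\lambda_j^*=p$. $\square$

### A.4 Proof of Proposition 3.1

Lemma 2.2 gives $\mathrm E_0T^*=I$, so $T^*$ is unbiased by equivariance. Its risk is $\mathrm E_0\log|H_{\lambda^*}|=\psi(\lambda^*)$.

For (i), take $\Lambda_{ii}=\lambda_j^*w_i$ for $i$ in block $j$. By (A.1), $H=H_{\lambda^*}$ and $\operatorname{tr}\Lambda=p$, and Lemma A.2 applies.

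For (ii), both sides are infinite unless $T$ is almost surely positive definite. In that case Lemma A.1 gives $\mathrm E_0\operatorname{tr}TH_{\lambda^*}=\operatorname{tr}\Lambda=p$. The risk of $T$ therefore exceeds $R^*$ by

$$-\mathrm E_0\log|TH_{\lambda^*}|=\mathrm E_0\mathcal L(T,T^*).$$

For (iii), the case $\nu_k=p$ was settled in A.3. Let $\nu_k>p$, and suppose that $H_{\lambda^*}=\nu_kV_k^{-1}$ almost surely. The $(p,p)$ entry gives $\lambda_k^*(\nu_k-q_{k-1})=\nu_k$, and hence

$$\sum_{j<k}\lambda_j^*G_j=\lambda_k^*(\nu_k-p)[V_{k,q_{k-1}}^{-1}].$$

Consider the residual sums of squares of variable $q_{k-1}$ on its predecessors, computed from the first $\nu_k+1$ units and from the first $\nu_{k-1}+1$ units. The $(q_{k-1},q_{k-1})$ entry of the last display says that their ratio is constant. But this ratio has a nondegenerate beta distribution. Thus $T^*$ is not almost surely equal to $S$, and (ii) applies. $\square$

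### A.5 Proof of Proposition 3.2

Write $\lambda=(u/p_1,(p-u)/p_2)$ with $0\le u<p$. By Lemma 2.2, $\lambda^*$ has this form. We have

$$G_1=n[W^{-1}],\qquad G_2=p_2[W_{11}^{-1}]+(n_1-p_1)(-\hat B,\ I)'W_{22\cdot1}^{-1}(-\hat B,\ I).$$

Block inversion gives (3.1). By (A.5), the left side of (3.2) equals $t_1$. If $t_1=1$, then $t_2=1$ by (A.6), so $\lambda=\lambda^*$ by strict concavity. This proves uniqueness. For $u>0$ the left side of (3.2) is less than $p_1/u$, so $u<p_1$.

The estimator $\hat\Sigma_1$ is equivariant and unbiased. It differs from $T^*$, because $p-u>0$ and the $\theta_i$ are not constant. So Proposition 3.1 (ii) applies to it.

Finally, when $W-W_{11}$ and $W_{22\cdot1}$ are close to zero, the Schur complement of the $(1,1)$ block of $\hat\Sigma_2$ is close to $-N_2n_1^{-2}W_{21}W_{11}^{-1}W_{12}$. Hence $\hat\Sigma_2$ is indefinite with positive probability, and its risk is infinite. $\square$

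### A.6 Proof of Proposition 3.3

Let the first block $\mathbf z$ be $N(0,I)$, and let variable $p_1+1$ be $c+\mathbf b'\mathbf z+e$. Take $e$ and all remaining variables to be independent $N(0,1)$. For $\mathbf v=(-\mathbf b',1,0,\dots,0)'$, unbiasedness gives $\mathrm E\,\mathbf v'T\mathbf v=\mathbf v'\Sigma\mathbf v=1$.

Give $(c,\mathbf b)$ the prior $N(0,tI)$. The posterior covariance $P_t$ of $\mathbf b$ depends only on the first block, and it increases to $W_{11}^{-1}$ as $t\to\infty$. Since $T\ge0$ and $\mathrm E[\mathbf v\mathbf v'\mid\text{data}]\ge[P_t]$,

$$1=\mathrm E\operatorname{tr}\big(T\,\mathrm E[\mathbf v\mathbf v'\mid\text{data}]\big)\ge\mathrm E_0\operatorname{tr}T_{11}P_t .$$

Monotone convergence gives (3.3). For $T_{11}=W/n$ it reads $\tau\le1$, which is (3.4). Conversely, if $\tau\le1$, then $\hat\Sigma_1$ is nonnegative definite, and it is unbiased by Lemma 2.1 of Hyodo et al. (2013). $\square$

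### A.7 Proof of Proposition 3.4

Let $R_S=p\log n_1-\mathrm E_0\log|V_2|$ be the risk of $S$, so that $R_S/p\to r(\gamma)$. For $\lambda=(pv/p_1,\,p(1-v)/p_2)$, the determinant of (3.1) gives $\psi(\lambda)=R_S+p\varphi_p(v)$, where

$$\varphi_p(v)=\frac1p\,\mathrm E_0\sum_{i=1}^{p_1}\log\frac{vnp\theta_i/p_1+p(1-v)}{n_1}+\frac{p_2}{p}\log\frac{p(1-v)(n_1-p_1)}{p_2n_1}. \tag{A.9}$$

By Proposition 3.2, $u/p$ maximizes $\varphi_p$ on $[0,p_1/p]$.

The $\theta_i$ are the nonzero eigenvalues of the product of two projections in $\mathbb R^n$. One is uniformly distributed of rank $p_1$, and the other is fixed of rank $n_1$. Such projections are asymptotically free (Collins and Śniady, 2006). So the expected empirical law of the $\theta_i$ converges weakly to a law $\omega$ on $[0,1]$, the law of Wachter (1980).

A projection of normalized trace $c$ has $S$-transform $(1+w)/(c+w)$, and $S$-transforms of free factors multiply (Voiculescu, 1987). Consequently

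$$z(s)=\kappa\int\frac{s\theta}{1+s\theta}\,\omega(d\theta)$$

is the increasing bijection from $[0,\infty)$ onto $[0,\kappa)$ whose inverse is

$$s=\frac{z(\delta-z)}{(\kappa-z)(\gamma-z)}. \tag{A.10}$$

The derivative of $\kappa\int\log(1+s\theta)\,\omega(d\theta)$ with respect to $\log s$ is $z(s)$. Integrating by means of (A.10) shows that this integral equals $\Phi(z(s))$.

The first term of (A.9) is Lipschitz on $[0,1]$, uniformly in $p$, because $\mathrm E_0\sum_i\theta_i^{-1}=n\tau=O(p)$. It converges pointwise on $[0,1)$, hence uniformly on $[0,1]$. If $\kappa<1$, the second term converges uniformly on $[0,(1+\kappa)/2]$. If $\kappa=1$, it tends to zero uniformly on $[0,p_1/p]$, since $1\le p(1-v)/p_2\le p/p_2$ there.

For $v<1$, the limit of $\varphi_p$ is

$$\varphi(v)=\log\frac{1-v}{\gamma}+(1-\kappa)\log\frac{\gamma-\kappa}{1-\kappa}+\Phi(z(s)),\qquad s=\frac{v\delta}{\kappa(1-v)},$$

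where the middle term is zero if $\kappa=1$. In that case $\varphi$ extends continuously to $v=1$, with

$$\varphi(1)=\lim\frac1p\big\{\mathrm E_0\log|W_{11}/n_1|-\mathrm E_0\log|W/n|\big\}=r(\delta)-r(\gamma).$$

Differentiation gives $\varphi'(v)=\{z(s)-v\}/\{v(1-v)\}$. By (A.10), for $0<v<\kappa$ this has the sign of

$$\delta(\kappa-v)(\gamma-v)-\kappa(1-v)(\delta-v)=Q(v).$$

The quadratic $Q$ is convex, with $Q(0)>0\ge Q(\kappa)$. So $v_*$ is the unique maximizer of $\varphi$ on $[0,\kappa]$. It follows that $u/p\to v_*$ and $R^*/p\to r(\gamma)+\varphi(v_*)$. When $v_*<\kappa$ we have $z(s)=v_*$ at the maximizer, which proves (i).

If $\kappa=1$, the roots of $Q$ are $1$ and $\delta(\gamma-1)/(\delta-1)$. For $\gamma\ge2-1/\delta$ we get $v_*=1$, which proves (ii). Otherwise $v_*$ is the second root, and

$$1-\frac{v_*}{\delta}=\frac{\delta-\gamma}{\delta-1},\qquad 1-\frac{v_*}{\gamma}=\frac{\delta-\gamma}{\gamma(\delta-1)} .$$

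Substitution gives the formula in (iii). The strict inequality there is $\varphi(v_*)>\varphi(1)$. $\square$
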